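# Nearly Tight Relaxations of the Cut Polytope, and Approximation Schemes, for Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, cut polytope, lift-and-project relaxations, excluded minors, treewidth, approximation schemes.

**Abstract**

Fix $h$, and consider graphs with $n$ vertices and no $K_h$ minor. We show that level $O(\varepsilon^{-1}\log n)$ of the Sherali–Adams hierarchy, and hence of the Lasserre hierarchy, approximates the cut polytope with relative error $\varepsilon$ on every edge. For $h\ge 6$ this level is optimal up to the factor $\log n$. The proof reroutes the edges through a graph of treewidth $O(\varepsilon^{-1}\log n)$. On the same graphs it gives deterministic polynomial-time approximation schemes for the minimization form of max-cut (min-uncut) and for minimum bisection.

## 1 Introduction

The max-cut problem (MC) asks for a partition of the vertices of a weighted graph into two sets that maximizes the weight of the edges between them. It amounts to optimizing a linear function over the cut polytope $C_n$.

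Anjos and Wolkowicz [5] obtained a semidefinite relaxation $F_n$ of $C_n$ from a second lifting, and proved that it implies all the triangle inequalities. By the theorem of Barahona and Mahjoub [9], $F_n$ is therefore exact on graphs with no $K_5$ minor. Further liftings lead to the hierarchies of Sherali and Adams [27] and Lasserre [21]; see Laurent [22]. It is natural to ask what these liftings achieve when a larger minor is excluded. Exactness at polynomial cost is not to be expected, since MC is NP-hard on graphs with no $K_6$ minor [8].

One answer is known. Deleting a small fraction of the edge weight leaves a graph of bounded treewidth [7, 16], so a fixed level has error at most $\varepsilon$ times the *total* weight; see [25]. This says little when the best cut satisfies nearly all the edges. The quantity of interest is then the weight of the unsatisfied edges, called the frustration. Minimizing it is the min-uncut problem. The approximation ratio known for it is $O(\sqrt{\log n})$ in general [1], and a constant depending on $h$ for graphs with no $K_h$ minor [2, 20].

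In this paper we prove a relative error bound. Let $G$ have $n$ vertices and no $K_h$ minor, and let $X$ be feasible at a level $t\ge C_h\varepsilon^{-1}\log n$. We show that some $X'\in C_n$ satisfies

$$|X'_{ij}-X_{ij}|\le \varepsilon\,(1-|X_{ij}|)\qquad\text{for every edge } ij \text{ of } G.$$

Thus the relaxation determines the minimum frustration within a factor $1+\varepsilon$, for weights of any sign.

Although level $t$ has quasi-polynomial size, our proof also gives $(1+\varepsilon)$-approximation algorithms running in polynomial time for fixed $h$ and $\varepsilon$. They apply to min-uncut, minimum bisection, and multiway cut with a fixed number of terminals. To our knowledge these are the first such schemes for general minor-free graphs. For planar graphs, a scheme for multiway cut was given in [10]. For planar bisection the scheme we know of relaxes the balance constraint [17]; ours keeps it exactly.

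The closest earlier work is on metric embeddings. Cohen-Addad, Le, Pilipczuk and Pilipczuk [15] embedded minor-free metrics of polynomial aspect ratio into random graphs of polylogarithmic treewidth, with expected distortion $1+\varepsilon$. For planar metrics the treewidth was reduced to $O(\varepsilon^{-1}\log^3 n)$ in [14], and $\Omega(\log n)$ is necessary [12]. We obtain $O(\varepsilon^{-1}\log n)$ for every excluded minor, with no assumption on the aspect ratio. Reaching a single logarithm is what makes the algorithms polynomial.

Several of our tools come from elsewhere. Portals are due to Arora [6], and their use with balanced cuts follows [15]. The outer loop of our separator theorem is that of Alon, Seymour and Thomas [3]. Packings of heavy balls, nested nets, and changes of metric for finding separators appear in [13], [19] and [11], respectively. The passage from lengths to capacities is due to Räcke [24]; see also [4]. The new ingredient is a separator with $O(k)$ portals whose rerouting cost is an $O(1/k)$ fraction of the volume, however many length scales are present.

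Section 2 fixes the notation. Section 3 proves the separator theorem, and Section 4 applies it recursively. The bound for the cut polytope is proved in Section 5. Section 6 gives examples that limit the rate, and Section 7 presents the algorithms.

## 2 Notation and Preliminaries

Graphs may have loops and parallel edges. The integer $h\ge3$ is fixed, constants in $O(\cdot)$ depend only on $h$, and logarithms are to base 2.

Suppose the edges of a graph $J$ have lengths $\ell_e>0$ and weights $w_e\ge0$. Its **volume** is $\operatorname{vol}(J)=\sum_e w_e\ell_e$. We write $\operatorname{dist}$ for the shortest-path distance and $\ell(W)$ for the length of a walk $W$. Balls are closed. The set of edges of $J$ with exactly one end in $T$ is denoted by $\partial_J T$.

A **tree decomposition** of a set $V$ is a family of subsets, called bags, indexed by the nodes of a tree. The bags containing any given element must form a nonempty subtree.

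### 2.1 The Max-Cut Problem

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and real edge weights $a_e$. The optimal value of MC is

$$\mu^*=\max\Big\{\tfrac12\sum_{ij\in E}a_{ij}(1-v_iv_j)\;:\;v\in\{\pm1\}^n\Big\}.$$

Let $a^+$ be the sum of the positive weights. The **frustration** of a cut is the weight of its uncut positive edges plus the absolute weight of its cut negative edges. The minimum frustration is $a^+-\mu^*$.

### 2.2 The Cut Polytope and Relaxations

The cut polytope is $C_n=\operatorname{Conv}\{vv^T:v\in\{\pm1\}^n\}$.

Fix $t\ge3$. Introduce a variable $z_I$ for each set $I\subseteq V$ of even size at most $t$, with $z_\emptyset=1$. For $|S|\le t$, let $Z_S$ be the matrix with entries $z_{I\triangle I'}$, indexed by the even subsets $I,I'$ of $S$. Define

$$R_n^t:=\{X:\ X_{ii}=1,\ X_{ij}=z_{\{i,j\}}\ (i\ne j),\ Z_S\succeq0\ \text{ for all } |S|\le t\}.$$

For $|S|=3$, the matrix $Z_S$ is the $4\times4$ block used in [5, Theorem 4.1] to derive the triangle inequalities.

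The eigenvalues of $Z_S$ are the numbers $2^{|S|}p_S(v)$, where

$$p_S(v)=2^{-|S|}\sum_{I\subseteq S,\ |I|\text{ even}}z_I\prod_{i\in I}v_i,\qquad v\in\{\pm1\}^S .$$

So the constraints say that the $p_S$ are probability distributions. These distributions agree on intersections. Hence $R_n^t$ is the Sherali–Adams relaxation on sets of size $t$.

By the Lasserre relaxation of order $t$ we mean the one whose moment matrix is indexed by all sets of size at most $t$. Each $Z_S$ is a principal submatrix of that matrix, so this relaxation is contained in $R_n^t$.

## 3 Separating a Graph with Few Portals

Let $F$ be a set of edges of $J$, and let $S$ be a set of vertices, called **portals**. Define

$$\operatorname{cost}(F,S):=\sum_{e\in F}w_e\operatorname{dist}(e,S),$$

where $\operatorname{dist}(e,S)$ is measured from the nearer end of $e$. Sending every edge of $F$ on a detour to its nearest portal and back adds twice this amount to the volume.

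Throughout this section we fix $J$, a probability measure $\beta$ on its vertices, and an integer $k\ge2$. Put $N=k^2$. We call $F$ **cheap** if there is a set $S$ with

$$|S|=O(k),\qquad \operatorname{cost}(F,S)=O(\operatorname{vol}(J)/k).$$

Subsets of cheap sets are cheap, and so are unions of $O(1)$ cheap sets.

Define a measure on the vertices by

$$m(v):=\frac{\beta(v)}2+\frac1{4\operatorname{vol}(J)}\sum_{e\ni v}w_e\ell_e ,$$

omitting the second term if $\operatorname{vol}(J)=0$. Its total mass is at most 1. For every vertex set $Y$,

$$\beta(Y)\le2m(Y),\qquad \sum_{e\text{ meets }Y}w_e\ell_e\le4\operatorname{vol}(J)\,m(Y).\tag{3.1}$$

In the next two lemmas, $B$ is a connected induced subgraph of $J$ with $m(B)\ge1/N$, and distances are measured in $B$. Passing to distances in $J$ can only lower a cost.

For a vertex $c$ and $0\le a\le b$, the **shell** $Q(c,a,b)$ is the set of vertices $x$ with $a\le\operatorname{dist}(x,c)\le b$. Its **collar** is $Q(c,a/2,2b)$. The shell is **light** if its collar, with $c$ removed, has measure at most $1/N$.

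**Lemma 3.1** *For every light shell with centre $c$, there is a set $Q'$ containing the shell and contained in its collar such that*
$$\operatorname{cost}(\partial_BQ',\{c\})\le16\operatorname{vol}(J)/N.$$

**Proof.** Let $Q'=Q(c,a',b')$, with $a'$ uniform in $[a/2,a]$ and $b'$ uniform in $[b,2b]$. Edges at $c$ cost nothing, and every other edge of $\partial_BQ'$ meets the collar minus $c$.

If $b>0$, an edge $e$ crosses the outer radius with probability at most $\ell_e/b$, and then costs at most $2bw_e$. If $a>0$, it crosses the inner radius with probability at most $2\ell_e/a$, and then costs at most $aw_e$. Its expected cost is therefore at most $4w_e\ell_e$. Now apply (3.1). ■

The next lemma is the main step. It provides a metric in which short paths and level sets both lead to cheap cuts.

**Lemma 3.2** *There is a metric $\rho$ on $V(B)$ with the following properties.*

*(a) Suppose that $\sum_{i<j}\rho(x_i,x_{i+1})\le hk$. Then $x_1,\dots,x_j$ lie in a connected set $T\subseteq V(B)$ such that $\partial_BT$ is cheap, with a portal set $S$ satisfying $m(T\setminus S)=O(1/k)$.*

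*(b) For every nonempty $A\subseteq V(B)$, there is $\tau\in(0,k)$ such that $\partial_B\{x:\rho(x,A)\le\tau\}$ is cheap.*

**Proof.** *Centres.* Repeatedly choose a ball of smallest radius among those that have measure at least $1/N$ and are disjoint from the balls already chosen. Let $P$ be the set of centres of the chosen balls, so that $1\le|P|\le N$. Put $\delta(x)=\operatorname{dist}(x,P)$.

A ball of radius $r$ and measure at least $1/N$ meets a chosen ball of radius at most $r$. Therefore

$$\text{every ball about } x \text{ of radius less than } \delta(x)/2 \text{ has measure less than } 1/N. \tag{3.2}$$

Order $P$ so that each centre is as far as possible from the preceding ones. Let $P_j$ consist of the first centre and those at distance at least $2^j$ from their predecessors. The sets $P_j$ decrease with $j$. Points of $P_j$ are at least $2^j$ apart, and every centre is at distance less than $2^j$ from $P_j$.

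We consider the integers $j_0\le j\le j_1$, where $2^{j_0+1}$ is smaller than every edge length and $2^{j_1}$ exceeds the diameter. A **pair** is a couple $(c,j)$ with $j$ in this range and $c\in P_j$. Its **ring** is $Q(c,2^j,2^{j+2})$. We let $K(c,j)$ be the ball about $c$ of radius $2^{j+1}$.

*Blocks.* There may be many more than $N$ pairs, so we group them. Call $(c,j)$ **isolated** if no centre has distance from $c$ in $[2^{j-1},2^{j+3}]$.

If $(c,j)$ is not isolated, there is $c'\in P_{j-2}$ with $0<\operatorname{dist}(c,c')<2^{j+4}$. For those $c$ that lie in $P_{j+5}$, the points $c'$ are distinct and lie outside $P_{j+5}$. So at most $2(|P_{j-2}|-|P_{j+5}|)$ pairs with index $j$ are not isolated. Summing over $j$ gives at most $14N$ such pairs.

If $x$ lies in the ring of an isolated pair $(c,j)$, then $2^{j-1}<\delta(x)\le2^{j+2}$. This leaves at most three values of $j$. For each of them $c$ is unique, since two choices would be at a distance in $[2^j,2^{j+3}]$. Hence the rings of the isolated pairs have total measure at most 3.

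Make each non-isolated pair a singleton block. The isolated pairs form at most $15N$ maximal intervals, each with $c$ fixed and $j$ consecutive. Scan each interval upwards, adding pairs to the current block while its rings have total measure at most $1/N$. When a pair would exceed this bound, make it a singleton block and start a new block. This happens at most $3N$ times. Altogether there are at most $35N$ blocks.

Consider a block $\{(c,j):p\le j\le q\}$ with $p<q$. The collar of the shell $Q(c,2^{p+1},2^{q+1})$ is the union of the rings of the block. So this shell is light. We call it a **block shell**.

*The metric.* For an edge $e=uv$, put $\delta(e)=\min\{\delta(u),\delta(v)\}$ and give $e$ the new length

$$\rho_e=\min\{1,\ell_e/\delta(e)\},$$

with $\rho_e=1$ if $\delta(e)=0$. In addition, join two vertices by a **link** of length 1 whenever they lie in the same component of the subgraph induced by a block shell. Let $\rho$ be the resulting shortest-path metric.

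*Proof of (a).* Take a walk through $x_1,\dots,x_j$, made of edges and links, with new length at most $hk$. Starting at its first vertex $x$, take the ball about $x$ of radius $\delta(x)/8$. This is a light shell, by (3.2) if $\delta(x)>0$ and trivially otherwise. Follow the walk to the first vertex outside the ball, and repeat from there.

Inside the ball we have $\delta\le9\delta(x)/8$. Hence leaving the ball uses new length at least $1/9$, and at most $9hk+1$ balls are taken. Also take the block shell of each link on the walk; there are at most $hk$ of these.

Enlarge these $O(k)$ light shells by Lemma 3.1, and let $S$ be the set of their centres. All vertices of the walk lie in one component $T$ of the subgraph induced by the union of the enlarged sets. Every edge of $\partial_BT$ leaves one of the enlarged sets. Thus

$$\operatorname{cost}(\partial_BT,S)=O(k)\operatorname{vol}(J)/N,\qquad m(T\setminus S)=O(k)/N,$$

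as required.

*Proof of (b).* Put $\varphi(x)=\rho(x,A)$. It changes by at most $\rho_e\le1$ along an edge $e$. Let $I(c,j)$ be the smallest closed interval containing the values of $\varphi$ on $K(c,j)$. Define

$$S_\tau:=\{c:\ \text{for some pair }(c,j),\text{ an endpoint of } I(c,j)\text{ is within 5 of }\tau\}.$$

We first bound $|S_\tau|$. Consider a block $\{(c,j):p\le j\le q\}$ and a vertex of $K(c,q)\setminus K(c,p)$. A shortest path from this vertex to $c$ stays in the block shell until one edge takes it into $K(c,p)$. So the vertex is within $\rho$-distance 2 of $K(c,p)$. Consequently, each endpoint of $I(c,j)$ moves by at most 2 as $j$ runs through the block.

Each block therefore puts its centre in $S_\tau$ for a set of values $\tau$ of length at most 24. For $\tau$ uniform in $(0,k)$,

$$\mathbf E\,|S_\tau|\le 24\cdot35N/k=O(k).\tag{3.3}$$

Next we claim that

$$|\varphi(x)-\tau|\le1\quad\Longrightarrow\quad\operatorname{dist}(x,S_\tau)\le8\delta(x).\tag{3.4}$$

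If $\delta(x)=0$, then $K(x,j_0)=\{x\}$ and $x\in S_\tau$. Otherwise choose $j$ with $2^j<\delta(x)\le2^{j+1}$, and note that $j>j_0$. The following step uses only $\delta(x)\le2^{j+1}$ and $|\varphi(x)-\tau|\le1$.

Follow a shortest path from $x$ to $P$, and stop at the first vertex $x'$ with $\delta(x')\le2^{j-1}$. The edges before the last one have $\delta(e)>2^{j-1}$ and total length at most $3\cdot2^{j-1}$. Hence $\rho(x,x')\le4$ and $|\varphi(x')-\tau|\le5$. Moreover, $x'\in K(c',j-1)$ for some $c'\in P_{j-1}$, and $\operatorname{dist}(x,c')\le3\cdot2^j$. There are two cases.

- If $\tau$ is not interior to $I(c',j-1)$, then an endpoint of this interval lies between $\tau$ and $\varphi(x')$. So $c'\in S_\tau$, and we stop.
- Otherwise, since $K(c',j-1)$ is connected, it contains a vertex $x''$ with $|\varphi(x'')-\tau|\le1$. We have $\delta(x'')\le2^j$ and $\operatorname{dist}(x,x'')\le4\cdot2^j$. We repeat the step with $x''$ and $j-1$.

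The balls $K(c',j_0)$ are single vertices, so the first case eventually occurs. The total distance travelled is at most $4(2^j+2^{j-1}+\cdots)\le8\delta(x)$. This proves (3.4).

Finally, an edge $e$ belongs to $\partial_B\{\varphi\le\tau\}$ with probability at most $\rho_e/k$. When it does, both its ends satisfy the hypothesis of (3.4), so it costs at most $8\delta(e)w_e$. Since $\rho_e\delta(e)\le\ell_e$, the expected total cost is at most $8\operatorname{vol}(J)/k$. By (3.3) and Markov's inequality, some $\tau$ satisfies both bounds up to a factor 3. ■

**Corollary 3.1** *Let $A_1,\dots,A_j$ be nonempty subsets of $V(B)$, where $1\le j\le h$. Then one of the following holds.*

*(i) Some set $T$ as in Lemma 3.2(a) meets every $A_i$.*

*(ii) There is a cheap set $F$ of edges of $B$ such that no component of $B-F$ meets every $A_i$.*

**Proof.** Put $A_1'=A_1$ and $A'_{i+1}=\{x\in A_{i+1}:\rho(x,A'_i)\le k\}$. If $A'_j\neq\emptyset$, trace back through these sets and apply Lemma 3.2(a) to obtain (i).

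Otherwise, apply Lemma 3.2(b) to each nonempty $A'_i$, and let $F$ be the union of the resulting edge sets. A component of $B-F$ that meets $A_i'$ lies within $\rho$-distance $k$ of $A'_i$. If it also meets $A_{i+1}$, it therefore meets $A'_{i+1}$. A component meeting every $A_i$ would thus meet $A'_j$, which is empty. ■

So far the excluded minor has not been used.

**Theorem 3.1** *There are integers $c$ and $k_0$, depending only on $h$, with the following property. If $J$ has no $K_h$ minor and $k\ge k_0$, then there are $S$ and $F$ with*

$$|S|\le ck,\qquad\operatorname{cost}(F,S)\le c\operatorname{vol}(J)/k,$$

*such that every component $Y$ of $J-F-S$ has $\beta(Y)\le1/2$.*

**Proof.** Call a set **big** if its $\beta$-measure exceeds $1/2$. We may assume that $J$ has a big component. We maintain disjoint, connected, pairwise adjacent sets $T_1,\dots,T_j$ and a big component $B$ of $J-\bigcup_iT_i$. For each $i$, the set of edges between $B$ and $T_i$ will be nonempty and cheap.

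Initially $j=0$. We always have $j\le h-2$, since $T_1,\dots,T_j,B$ form a $K_{j+1}$ minor. In particular, $\partial_JB$ is cheap.

Apply Corollary 3.1 to $B$, taking for $A_i$ the set of neighbours of $T_i$ in $B$. If $j=0$, apply it to one arbitrary singleton, in which case (i) holds.

Suppose that (i) holds. If $B-T$ has no big component, we stop with $F=\partial_JB\cup\partial_BT$. The portals include those of Lemma 3.2(a), so $\beta(T\setminus S)=O(1/k)$, which is at most $1/2$ for $k\ge k_0$. Otherwise, put $T_{j+1}=T$ and replace $B$ by the big component of $B-T$. Discard every $T_i$ that is no longer adjacent to $B$.

Suppose that (ii) holds, with edge set $F'$. If $B-F'$ has no big component, we stop with $F=\partial_JB\cup F'$. Otherwise its big component $B'$ misses some $A_i$. Let $D$ be the union of the components of $B-V(B')$ that meet $A_i$. Replace $T_i$ by $T_i\cup D$ and $B$ by $B-D$. Both sets are connected, and every edge between them belongs to $F'$. Again discard the sets that are no longer adjacent to $B$.

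In both cases, the edges between $B$ and any one $T_i$ lie in the cheap set produced by a single application of Corollary 3.1. So the constants do not accumulate. The set $B$ shrinks at each step, and the procedure terminates. ■

For rational data the construction takes deterministic polynomial time. Indeed, $j_1-j_0$ is polynomial in the input size, and each random choice above has polynomially many outcomes, which can all be tried.

## 4 Rerouting into Logarithmic Width

A **rerouting** of a graph consists of a tree decomposition of its vertex set and, for every edge $e$, a walk $W_e$ between the ends of $e$. Each $W_e$ is divided into consecutive subwalks, called **legs**. We require:

- **(R1)** the two ends of each leg lie in a common bag;
- **(R2)** $W_e$ is obtained from $e$ by repeatedly inserting a walk followed by its reverse.

The **width** of the rerouting is the size of its largest bag. The **load** of an edge $f$ is

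$$w'_f:=\sum_ew_e\cdot(\text{number of times } W_e\text{ traverses }f).$$

Thus $w'\ge w$ and $\sum_fw'_f\ell_f=\sum_ew_e\ell(W_e)$.

**Theorem 4.1** *There is a constant $C$, depending only on $h$, with the following property. Let $G$ have $n\ge2$ vertices and no $K_h$ minor, and let $0<\varepsilon\le1$. For all lengths $\ell>0$ and weights $w\ge0$, there is a rerouting of width at most $C\varepsilon^{-1}\log n$ with*

$$\sum_ew_e\,\ell(W_e)\le(1+\varepsilon)\sum_ew_e\ell_e.$$

**Proof.** Fix $k\ge k_0$. We prove the following statement by induction on $d$.

> Let $J$ have no $K_h$ minor, and let $Z\subseteq V(J)$ satisfy $|Z|\le4ck$ and $|V(J)\setminus Z|<2^d$. Then $J$ has a rerouting of width at most $6ck$ in which some bag contains $Z$ and $\sum_e w_e\ell(W_e)\le(1+4c/k)^d\operatorname{vol}(J)$.

If $V(J)=Z$, use one bag and put $W_e=e$. This covers $d=0$.

Otherwise, apply Theorem 3.1 to the uniform measure on $V(J)\setminus Z$ and, if $Z\ne\emptyset$, to the uniform measure on $Z$. Taking unions gives $S$ and $F$ with $|S|\le2ck$ and $\operatorname{cost}(F,S)\le2c\operatorname{vol}(J)/k$. Every component $Y$ of $J-F-S$ satisfies

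$$|Y\setminus Z|<2^{d-1},\qquad|Y\cap Z|\le2ck.$$

Fix a shortest-path forest rooted at $S$, spanning the components of $J$ that meet $S$. An edge joining two different components of $J-F-S$ will be called a **crossing edge**. It belongs to $F$. Call an end of it that is closest to $S$ its near end, and the other its far end.

For each component $Y$ we form a graph $J_Y$ on $Y\cup S$. Start with the forest, the edges having one end in $Y$ and the other in $Y\cup S$, and the crossing edges whose far end is in $Y$. Then contract every forest vertex outside $Y\cup S$ into its parent. The result is a minor of $J$.

Each edge of $J_Y$ stands for a walk in $J$, namely an edge followed by a possibly empty forest path. Give it the length of that walk.

We route the edges of $J$ as follows.

- An edge with both ends in $S$ is a single leg.
- An edge with one end in $Y$ and the other in $Y\cup S$ is routed over its copy in $J_Y$.
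- Let $e=uv$ be a crossing edge with near end $u\in Y$ and far end $v\in Y'$. Let $Q$ be the forest path from $u$ to its root $p\in S$. Route $e$ from $u$ along $Q$ to $p$, back along $Q$, and then along $e$. The part from $u$ to $p$ is a sequence of edges of $J_Y$. The part from $p$ to $v$ is a sequence of edges of $J_{Y'}$.

Give each edge of $J_Y$ the total weight routed over it. A crossing edge has been lengthened by $2\operatorname{dist}(e,S)$, and no other edge has been lengthened. So the volumes of the graphs $J_Y$ and of $J[S]$ add up to at most

$$\operatorname{vol}(J)+2\operatorname{cost}(F,S)\le(1+4c/k)\operatorname{vol}(J).$$

Apply the induction hypothesis to each $J_Y$ with $Z_Y=(Y\cap Z)\cup S$. Join the bags containing the sets $Z_Y$ to a new bag $Z\cup S$. This gives a tree decomposition, because the graphs $J_Y$ share only vertices of $S$ and $V(J_Y)\cap(Z\cup S)=Z_Y$. Substituting the walks found in the graphs $J_Y$ preserves (R2). The induction is complete.

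Now take $J=G$, $Z=\emptyset$, $d=\lfloor\log n\rfloor+1$ and $k=\max\{k_0,\lceil8cd/\varepsilon\rceil\}$. Then $(1+4c/k)^d\le e^{\varepsilon/2}\le1+\varepsilon$. ■

This construction also takes polynomial time. At each depth at most $n$ subproblems have $V(J)\ne Z$, and each has at most $n$ children. Each subproblem has at most $|E|+nd$ edges.

The walks are stored through their recursive definition and need not be written out. An edge is replaced by $O(n)$ edges at each step, so all multiplicities have $O(\log^2n)$ bits. In particular, we can compute the loads, the list of distinct legs, and the total weight carried by each leg.

**Corollary 4.1** *Let $G$ and $\varepsilon$ be as in Theorem 4.1, with positive edge lengths. There is a random graph $H$ on $V(G)$, with edge lengths and treewidth $O(\varepsilon^{-1}\log n)$, such that for all $u,v$,*

$$\operatorname{dist}_H(u,v)\ge\operatorname{dist}_G(u,v),\qquad\mathbf E\operatorname{dist}_H(u,v)\le(1+\varepsilon)\operatorname{dist}_G(u,v).$$

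**Proof.** Given a rerouting, join the ends of each leg by an edge whose length is their distance in $G$. The resulting graph $H$ has the required treewidth, does not contract distances, and satisfies $\operatorname{dist}_H(u,v)\le\ell(W_{uv})$ on edges of $G$.

There are finitely many possible graphs $H$, and Theorem 4.1 holds for every $w\ge0$. By the minimax theorem, some distribution on these graphs has $\mathbf E\operatorname{dist}_H(u,v)\le(1+\varepsilon)\ell_{uv}$ on every edge. Sum this inequality along a shortest path. ■

## 5 Relative Error of the Relaxations

We now return to the cut polytope. We use the relaxed solution to define the lengths, and the triangle inequalities to pay for the detours. We may assume $C\ge3$.

**Theorem 5.1** *Let $G$ have $n\ge2$ vertices and no $K_h$ minor. Let $0<\varepsilon\le1$ and $t\ge C\varepsilon^{-1}\log n$. For every $X\in R_n^t$, there is $X'\in C_n$ such that*

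$$|X'_{ij}-X_{ij}|\le\varepsilon\,(1-|X_{ij}|)\qquad\text{for all } ij\in E.$$

**Proof.** For $e\in E$, choose $s_e\in\{\pm1\}$ with $s_eX_e=|X_e|$, and put $\ell_e=(1-|X_e|)/2$. For a walk $W$ from $a$ to $b$, let $s(W)$ be the product of the signs of its edges, and put

$$q(W):=\tfrac12\big(1-s(W)X_{ab}\big).$$

For a single edge, $q(e)=\ell_e$. The triangle inequalities give $|q(WW')-q(W)|\le q(W')$ for consecutive walks, and likewise with $W$ and $W'$ interchanged. Hence

$$q(W)\le\ell(W),\qquad|q(W)-\ell_e|\le\ell(W)-\ell_e\ \text{ if } W\text{ traverses }e.\tag{5.1}$$

Fix weights $w\ge0$ and a number $\eta>0$. Apply Theorem 4.1 with the lengths $\ell_e+\eta$. All bags have at most $t$ elements, so the distributions $p_S$ are defined on them and agree on intersections.

Sample the bags from the root downwards, conditioning each on the values it shares with its parent, as in [28]. This gives a random $v\in\{\pm1\}^n$ with distribution $p_S$ on every bag $S$. Let $X'=\mathbf E\,vv^T\in C_n$.

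Say that a leg $L$ from $a$ to $b$ *fails* if $v_av_b\ne s(L)$. By (R1), this has probability $q(L)$. For $e=ij$, property (R2) gives $s(W_e)=s_e$. So $v_iv_j\neq s_e$ exactly when an odd number of the legs of $W_e$ fail.

Choose a leg $L_0$ that traverses $e$. Then $\Pr(v_iv_j\ne s_e)$ differs from $q(L_0)$ by at most the sum of $q(L)$ over the other legs. By (5.1),

$$\tfrac12|X'_e-X_e|=|\Pr(v_iv_j\ne s_e)-\ell_e|\le\ell(W_e)-\ell_e.$$

The right side can only increase when $\eta$ is added to every length. Therefore

$$\sum_ew_e\,\tfrac12|X'_e-X_e|\le\varepsilon\sum_ew_e(\ell_e+\eta).$$

Let $\eta\to0$, using the compactness of $C_n$. We obtain

$$\max_{w\ge0,\ \sum w_e=1}\ \min_{X'\in C_n}\ \sum_ew_e\big(\tfrac12|X'_e-X_e|-\varepsilon\ell_e\big)\le0.$$

The sum is convex in $X'$ and linear in $w$. The minimax theorem gives a single $X'$ that works for every $w$, and hence for every edge. ■

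**Corollary 5.1** *Under the same hypotheses, give $G$ arbitrary real weights. Let $\nu_t^*$ be the bound on MC obtained from $R_n^t$, or from the Lasserre relaxation of order $t$. Then*

$$a^+-\nu_t^*\ \le\ a^+-\mu^*\ \le\ (1+\varepsilon)(a^+-\nu_t^*).$$

**Proof.** The first inequality holds for any relaxation. For the second, let $X$ be optimal and take $X'$ from Theorem 5.1. Then

$$\nu_t^*-\mu^*\le\frac\varepsilon2\sum_e|a_e|(1-|X_e|)\le\frac\varepsilon2\sum_e|a_e|\big(1+\operatorname{sign}(a_e)X_e\big)=\varepsilon(a^+-\nu_t^*).\qquad■$$

## 6 Examples Limiting the Rate

For $t\ge C\log n$, Theorem 5.1 gives error $O(\log n/t)$. We now show, by a standard planarization, that error $\Omega(1/t)$ occurs.

We use the following result of Grigoriev [18] and Schoenebeck [26]. For some $\gamma>0$ and all large $N$, there is a system of $O(N)$ equations modulo 2, each in three of $N$ binary variables, with two properties:

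- every assignment violates at least $\gamma N$ equations;
- there is a linear functional on the functions of degree at most $\gamma N$ that maps 1 to 1, is nonnegative on squares of functions of degree at most $\gamma N/2$, and gives each equation violation probability zero.

**Theorem 6.1** *For every large $t$, there are a graph with $n=O(t^2)$ vertices and no $K_6$ minor, and a matrix $X$ feasible for the Lasserre relaxation of order $t$, such that every $X'\in C_n$ differs from $X$ by $\Omega(1/t)$ on some edge.*

**Proof.** Take the system above with $N=\lceil6t/\gamma\rceil$. Draw its variable–equation incidence graph with straight edges in general position. There are $O(N^2)$ crossings.

Regard each edge as a wire. Where wires carrying $x$ and $y$ cross, introduce variables $z,x',y'$ and the equations

$$z=x+y,\qquad y'=x+z,\qquad x'=y+z\pmod2,$$

and continue the wires with $x'$ and $y'$. These equations can be drawn without crossings, and they force $x'=x$ and $y'=y$. The new system therefore has a planar incidence graph. A violated crossing equation affects at most two wires, so every assignment violates $\Omega(N)$ of the new equations.

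For each equation $x+y+z\equiv b$, introduce a binary variable $u$ and the penalty $(x+y+z-b-2u)^2$. The minimum of this penalty over $u$ is 0 if the equation holds and 1 otherwise. The graph of the quadratic terms is planar, since $u$ can be drawn inside the triangle $xyz$.

Substitute $x_i=(1-v_0v_i)/2$ for every binary variable, using one additional vertex 0. The resulting graph has no $K_6$ minor. The total penalty becomes an affine function of the edge entries of $vv^T$. It is $\Omega(N)$ on $C_n$, and its coefficients have total absolute value $O(N^2)$.

Under the intended assignment, each new variable is a function of at most three original variables. Composing with the given functional, and averaging over $v_0$, gives a feasible $X$ of order $t$ with total penalty zero. Hence every $X'\in C_n$ differs from $X$ by $\Omega(1/N)$ on some edge. ■

If the crossings are left in place, the same argument gives constant error at a level linear in $n$. So Theorem 5.1 fails without an excluded minor. On general graphs it is moreover NP-hard to improve on the Goemans–Williamson ratio [23].

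## 7 Approximation Schemes

To obtain algorithms without solving $R_n^t$, we make the rerouting independent of the lengths. The proof is the multiplicative-weights argument used by Räcke [24] for trees.

**Theorem 7.1** *Let $G$ have $n\ge2$ vertices, no $K_h$ minor, and positive rational weights, and let $0<\varepsilon\le1$. In deterministic time polynomial in the input size and $1/\varepsilon$, one can find a probability distribution on polynomially many reroutings of width $O(\varepsilon^{-1}\log n)$ such that*
$$\mathbf E\,w'_e\le(1+\varepsilon)w_e\qquad\text{for every edge } e.$$

**Proof.** Put $\alpha=\varepsilon/5$, and start with $p_e=1$ for all $e$. In each round, apply Theorem 4.1 with accuracy $\alpha$ and lengths $p_e/w_e$. The relative loads $g_e=w'_e/w_e\ge1$ satisfy

$$\sum_ep_eg_e\le(1+\alpha)\sum_ep_e.$$

Give this rerouting the coefficient $\lambda=1/\max_eg_e$, and multiply each $p_e$ by $1+\alpha\lambda g_e$. Stop when the sum $\Lambda$ of the coefficients reaches $1+\alpha^{-2}\ln|E|$.

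Let $\Gamma_e$ be the sum of $\lambda g_e$ over all rounds. Since $\lambda g_e\le1$ in each round,

$$(1+\alpha)^{\Gamma_e}\le p_e\le|E|\exp\big(\alpha(1+\alpha)\Lambda\big).$$

Using $\ln(1+\alpha)\ge\alpha/(1+\alpha)$, we obtain $\Gamma_e/\Lambda\le(1+\alpha)(1+2\alpha)\le1+\varepsilon$. So the probabilities $\lambda/\Lambda$ have the required property.

Each round increases $\sum_e\Gamma_e$ by at least 1, so there are $O(|E|\Lambda)$ rounds. The bit size of $g_e$ is polynomially bounded independently of the lengths. Hence all numbers remain of polynomial size. ■

We state the application for a general labelling problem. Let $(\Sigma,d)$ be a finite metric space. Each edge $e=uv$ has a fixed orientation, a weight $w_e>0$, and an isometry $\pi_e$ of $\Sigma$. Each vertex $v$ has a cost function $f_v:\Sigma\to[0,\infty]$. The problem is to minimize

$$\Phi(\sigma):=\sum_{e=uv}w_e\,d(\pi_e\sigma_u,\sigma_v)+\sum_vf_v(\sigma_v),\qquad\sigma\in\Sigma^V.\tag{7.1}$$

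The number of vertices receiving each label may also be prescribed.

**Theorem 7.2** *For fixed $h$ and $|\Sigma|$, and $0<\varepsilon\le1$, problem (7.1) with rational data on graphs with no $K_h$ minor can be approximated within a factor $1+\varepsilon$. The algorithm is deterministic and runs in time $n^{O(1/\varepsilon)}$ times a polynomial in the input size, where the constant in the exponent depends on $h$ and $|\Sigma|$. Prescribed label counts are met exactly.*

**Proof.** For a walk $L$, let $\pi_L$ be the composition of the isometries along it, using the inverse on an edge traversed backwards. Given a rerouting $\mathcal R$, define

$$\Phi_{\mathcal R}(\sigma):=\sum_ew_e\sum_{\substack{L\text{ a leg of }W_e\\ \text{from }a\text{ to }b}}d(\pi_L\sigma_a,\sigma_b)+\sum_vf_v(\sigma_v).$$

By (R2), $\pi_{W_e}=\pi_e$. Applying the triangle inequality, first along the legs and then within each leg, gives

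$$\Phi(\sigma)\le\Phi_{\mathcal R}(\sigma)\le\sum_{e=uv}w'_e\,d(\pi_e\sigma_u,\sigma_v)+\sum_vf_v(\sigma_v).\tag{7.2}$$

By (R1), every term of $\Phi_{\mathcal R}$ depends on the labels in one bag. A bag has $|\Sigma|^{O(\varepsilon^{-1}\log n)}=n^{O(1/\varepsilon)}$ labellings. So dynamic programming on the tree decomposition minimizes $\Phi_{\mathcal R}$ exactly within the stated time. Recording the label counts costs a further factor $n^{O(|\Sigma|)}$.

Do this for every rerouting from Theorem 7.1, and return the best labelling found. If $\sigma^*$ is optimal, the right inequality of (7.2) gives $\mathbf E\,\Phi_{\mathcal R}(\sigma^*)\le(1+\varepsilon)\Phi(\sigma^*)$. The left inequality completes the proof. ■

**Corollary 7.1** *For every fixed $h$, the following problems have deterministic polynomial-time approximation schemes on graphs with no $K_h$ minor:*

1. *minimum frustration with rational weights of any sign, and in particular min-uncut;*
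2. *minimum bisection with nonnegative rational edge weights;*
3. *multiway cut with nonnegative rational edge weights and a fixed number of terminals.*

**Proof.** Delete the edges of weight zero and use the discrete metric on $\Sigma$. For the first problem take $\Sigma=\{\pm1\}$ and $w_e=|a_e|$, and let $\pi_e$ exchange the labels exactly when $a_e>0$. For the other two problems all $\pi_e$ are the identity. For bisection, prescribe the two label counts. For multiway cut, use one label per terminal and fix the terminals by means of the functions $f_v$. ■

We close with two limitations. First, the logarithm in Theorem 4.1 cannot be removed, by Corollary 4.1 and the lower bound of [12]. That lower bound concerns embeddings, however, and we do not know whether a level depending only on $h$ and $\varepsilon$ suffices in Theorem 5.1. Second, we have not optimized the dependence on $h$, and the exponents in Theorem 7.2 are too large for practical computation.
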